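# Principled Cox screening with an asymptotically exact false positive count in all subexponential dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

An analyst who screens thousands of genes against a censored outcome needs to know how many irrelevant genes will pass. The principled screening procedure of Zhao and Li aims at $f$ false positives among $p$ covariates, but its guarantee allows $f+O(p/\sqrt n)$ of them. We prove that when its Wald statistics are replaced by partial likelihood ratio statistics, with the same normal cutoff, the expected number is $f\{1+o(1)\}$ in sparse models whenever $\log p=o(n)$. The irrelevant covariates need only uniformly integrable squares, and the range cannot be extended to $\log p=O(n)$. The replacement is necessary: for skewed covariates, the expected count of the Wald procedure diverges when $n^{1/3}\ll\log p\ll n$. We also prove sure screening down to a signal strength whose leading constant no procedure can improve. The main tool is a relative-error version of Wilks' theorem for the Cox model, valid throughout the moderate deviation range.

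KEYWORDS: Cox model; false positive control; moderate deviations; partial likelihood ratio; sure independence screening.

RUNNING TITLE: Principled likelihood ratio screening

## 1 Introduction

Genomic studies of survival routinely record far more covariates than patients. A common first step is to fit one regression per covariate and discard those that show little association with the outcome. Fan and Lv (2008) justified this practice, called sure independence screening, for linear models, and Fan and Song (2010) did so for generalized linear models. For censored outcomes, Fan et al. (2010) ranked covariates by their marginal partial likelihoods.

Zhao and Li (2012) gave the screening threshold an interpretation. The analyst names a tolerable number $f$ of false positives, and each of the $p_n$ marginal Cox regressions is tested at level $q_n=f/p_n$. Their main results state that the important covariates are retained with high probability and that the expected false positive rate is at most $q_n+O(n^{-1/2})$. Later work extended survival screening to other statistics and models (Gorst-Rasmussen and Scheike, 2013; Song et al., 2014) and to conditional screening (Hong et al., 2018). Knockoffs and data splitting have been used to control a different quantity, the false discovery rate (Liu et al., 2022; Zhang et al., 2026).

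Two questions about the principled cutoff remain. The first is whether $f$ really is the expected number of false positives. An error of order $n^{-1/2}$ in the rate becomes an error of order $p_n/\sqrt n$ in the count. For the 9072 probesets and 112 patients that motivated Zhao and Li, this ratio exceeds 850, while their choice of $f$ was 1. The concern is practical, since normal approximations for survival statistics can be poor at very small levels (Vandin et al., 2015; Bi et al., 2020). Monte Carlo permutation tests are valid, but need on the order of $p_n/f$ refits per covariate. The second question is how weak the important covariates can be once the count is controlled.

The first question calls for a tail approximation with small *relative* error. For self-normalized sums with a finite third moment, the normal approximation has this property for thresholds $x=o(n^{1/6})$ (Jing et al., 2003). This corresponds to $\log p_n=o(n^{1/3})$, where large-scale $t$-testing has a phase transition (Liu and Shao, 2014). A refined approximation for combinatorial sums reaches thresholds of order $n^{1/4}$ (Liu et al., 2026). Likelihood ratios are known to behave better. See Woodroofe (1978) for exponential families, Mykland (1999) for an explanation through cumulants, and Kolassa and Robinson (2011) for permutation statistics built from cumulant generating functions. For Cox regression, Gu (1992) derived Edgeworth expansions and Pierce and Bellio (2015) studied higher-order corrections to the signed likelihood root. We know of no theorem for the partial likelihood ratio that covers all $x=o(\sqrt n)$, even with bounded covariates.

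In this paper we prove such a theorem with no moment beyond the second. It yields an asymptotically exact false positive count for all $\log p_n=o(n)$. The Wald and likelihood ratio screens, which Hong et al. (2018) describe as asymptotically equivalent, turn out to separate when $\log p_n$ is of order $n^{1/3}$. We also answer the second question, including the leading constant.

Section 2 reviews the procedure of Zhao and Li. Section 3 describes the likelihood ratio version and states our results, and Section 4 discusses their scope. The proofs are in the Appendix.

## 2 Principled screening with Wald statistics

Consider $n$ independent and identically distributed subjects, whose common law may depend on $n$. Subject $i$ has covariates $\mathbf Z_i=(Z_{i1},\dots,Z_{ip_n})$ and a survival time $T_i$ with hazard (Cox, 1972)

$$\lambda_0(x)\exp(\boldsymbol\alpha_0^T\mathbf Z_i).\tag{1}$$

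The censoring time $C_i$ is at most the study duration $\tau$ and is independent of $T_i$ given $\mathbf Z_i$. The outcomes are $X_i=\min(T_i,C_i)$ and $\delta_i=1(T_i\le C_i)$. Write $\mathcal M=\{j:\alpha_{0j}\ne0\}$ and $s_n=|\mathcal M|$. The test statistics below are invariant to location and scale, so we take every covariate to have mean 0 and variance 1.

Let $S_j(\beta,x)$ be the average of $e^{\beta Z_{ij}}$ over the subjects with $X_i\ge x$. The marginal log partial likelihood ratio is the concave function

$$\ell_j(\beta)=\sum_{i=1}^n\delta_i\{\beta Z_{ij}-\log S_j(\beta,X_i)\}.$$

If $\hat\beta_j$ is its maximizer, the Wald statistic is $W_j=\{-\ell_j''(\hat\beta_j)\}^{1/2}\hat\beta_j$. We set $W_j=0$ if there is no unique maximizer. Zhao and Li retain covariate $j$ when $|W_j|\ge\gamma_n=\Phi^{-1}(1-q_n/2)$, where $\Phi$ is the standard normal distribution function.

They assume bounded covariates, with the unimportant ones independent of the important ones and of censoring. Let $\beta_{0j}$ be the limit of $\hat\beta_j$. From $\min_{j\in\mathcal M}|\beta_{0j}|\ge cn^{-\kappa}$, $\kappa<1/2$, their Theorem 4 concludes that all of $\mathcal M$ is retained with probability at least $1-s_n\exp(-c'n^{1-2\kappa})$. It is stated for $\log p_n=O(n^{1/2-\kappa})$, although its proof ends with the order $n^{1-2\kappa}$. Their Theorem 5 bounds the expected false positive rate by $q_n+O(n^{-1/2})$.

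## 3 Principled likelihood ratio screening

### 3.1 Method

We keep the cutoff of Zhao and Li and apply it to the likelihood ratio ranking used by Fan et al. (2010) and Hong et al. (2018):

1. For each $j$ compute $R_j=\operatorname{sign}\{\ell_j'(0)\}\{2\sup_\beta\ell_j(\beta)\}^{1/2}$, which is always finite.
2. Choose $q_n=f/p_n\in(0,1)$ and put $\gamma_n=\Phi^{-1}(1-q_n/2)$.
3. Report $\hat{\mathcal M}=\{j:|R_j|\ge\gamma_n\}$.

These are the same Cox fits as before. No resampling, truncation or moment estimation is involved.

We measure the strength of an important covariate on the likelihood scale. Let $s_j(\beta,x)=E(e^{\beta Z_{1j}}\mid X_1\ge x)$ and

$$l_j(\beta)=E[\delta_1\{\beta Z_{1j}-\log s_j(\beta,X_1)\}],\qquad \Delta_j=\max_{|\beta|\le1}l_j(\beta),\qquad\Delta=\min_{j\in\mathcal M}\Delta_j .$$

The unrestricted maximizer of $l_j$ is $\beta_{0j}$. We show in Section A.4 that $\Delta_j\ge c\min(\beta_{0j}^2,1)$.

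### 3.2 Theoretical properties

Our central result describes the null tails of $R_j$.

**Theorem 1** *Under Condition 1 and Assumptions 1 and 2 in the Appendix, for every sequence $x_n=o(\sqrt n)$ and either sign,*

$$\max_{j\in\mathcal M^c}\ \sup_{0\le x\le x_n}\left|\frac{P(\pm R_j\ge x)}{1-\Phi(x)}-1\right|\to0 .$$

No skewness correction is needed, and $E(e^{\beta Z_{1j}})$ may be infinite for every $\beta\neq0$. The Wald statistic behaves differently even for bounded covariates. Let $\nu=nP(\delta_1=1)$ and $\varsigma_j=E(Z_{1j}^3)$.

**Theorem 2** *Suppose that Condition 1 and Assumption 1 hold and that $|Z_{1j}|\le K$ for $j\in\mathcal M^c$. Then, uniformly in $j\in\mathcal M^c$ and $0\le x\le x_n=o(\sqrt n)$,*

$$P(|W_j|\ge x)=2\{1-\Phi(x)\}\cosh\left(\frac{\varsigma_jx^3}{6\sqrt\nu}\right)\exp\{O(x^4/n)+o(1)\}.$$

We can now state the two properties of the likelihood ratio screen.

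**Theorem 3 (Sure screening property)** *Under Conditions 1 and 2 and Assumption 3, there are constants $c,C>0$ such that*

$$P(\mathcal M\subseteq\hat{\mathcal M})\ge1-C\sum_{j\in\mathcal M}\exp\left\{-c\left(\sqrt{2n\Delta_j}-\gamma_n\right)_+^2\right\}.$$

*In particular, for each $\epsilon>0$ there is $c_\epsilon>0$ such that $n\Delta\ge(1+\epsilon)\log(1/q_n)$ implies $P(\mathcal M\subseteq\hat{\mathcal M})\ge1-Cs_n\exp(-c_\epsilon n\Delta)$.*

**Theorem 4 (False positive control property)** *Under Condition 1 and Assumptions 1 and 2, if $\log(1/q_n)=o(n)$, then*

$$E\left(\frac{|\hat{\mathcal M}\cap\mathcal M^c|}{|\mathcal M^c|}\right)=q_n\{1+o(1)\}.$$

To compare these results with Section 2, fix $f$ and let $p_n\to\infty$, with $s_n=o(p_n)$ and $\log p_n=o(n)$. Theorem 4 replaces the bound $f+O(p_n/\sqrt n)$ on the expected count by $f+o(1)$. If $\min_{j\in\mathcal M}|\beta_{0j}|\ge cn^{-\kappa}$ with $0\le\kappa<1/2$, Theorem 3 simultaneously gives failure probability $O\{s_n\exp(-c'n^{1-2\kappa})\}$ for $\log p_n\le c''n^{1-2\kappa}$.

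No better analysis of the Wald screen could achieve this. Suppose that $|\varsigma_j|$ is bounded away from zero for a fixed fraction of the unimportant covariates. Since $\gamma_n^2\sim2\log p_n$, Theorem 2 shows that the expected Wald count tends to $f$ if and only if $\log p_n=o(n^{1/3})$. It tends to infinity if $n^{-1/3}\log p_n\to\infty$.

Finally, the range in Theorem 4 and the constant in Theorem 3 are both sharp.

**Theorem 5 (Optimality)** *Let the covariates be independent and uniform on $\{-1,1\}$, and let $C_i=\tau=1$.*

*(a) If $q_n=e^{-n}$, then $\hat{\mathcal M}$ is empty for all large $n$. Thus $o(n)$ cannot be replaced by $O(n)$ in Theorem 4.*

*(b) Let $P^{(j)}$ be the model with hazard $\exp(\alpha_nZ_{ij})$, where $0<\alpha_n\le1$, and let $\Delta$ be its signal strength. Let $P^{(0)}$ be the model in which $T_i$ has the same marginal law but is independent of $\mathbf Z_i$. Suppose that $p_n\to\infty$ and $n\Delta\le(1-\epsilon)\log p_n$ for a fixed $\epsilon>0$. Then every selection rule $\tilde{\mathcal M}$ with $E^{(0)}|\tilde{\mathcal M}|\le p_n^{o(1)}$ satisfies $\min_{j\ge1}P^{(j)}(j\in\tilde{\mathcal M})\to0$.*

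The models in (b) satisfy all our conditions and assumptions. Hence, when $\log s_n=o(\log p_n)$ and $\log p_n=o(n)$, the worst-case boundary for sure screening with a bounded expected number of false positives is $n\Delta=\log p_n$, and $\hat{\mathcal M}$ attains it.

## 4 Discussion

The tuning parameter $f$ has its intended meaning in all subexponential dimensions, provided that the marginal fits are summarized by likelihood ratios. It may also tend to zero. With $f=1/\log p_n$, Theorems 3 and 4 give $P(\hat{\mathcal M}=\mathcal M)\to1$ whenever $n\Delta\ge(1+\epsilon)\log p_n$, $\log s_n=o(n\Delta)$ and $\log p_n=o(n)$. The proofs of Theorems 1–4 use model (1) only to exclude tied failure times, so they also apply when it is misspecified.

Some limitations remain. Theorem 4 gives no rate for its relative error. It sharpens the additive $n^{-1/2}$ bound whenever $q_n=O(n^{-1/2})$, which includes every high-dimensional setting with fixed $f$, but it does not recover that rate at a fixed level. We have not studied finite-sample accuracy numerically. We also retain two hypotheses of Zhao and Li: the important covariates are bounded, and the unimportant ones are independent of the outcome. Extending Theorem 1 to fits that adjust for other covariates would be of interest for conditional screening.

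## A Appendix

The letters $c$ and $C$ denote positive constants that may change from line to line and do not depend on $n$ or $j$. We use two regularity conditions.

**Condition 1** *There is a constant $\rho>0$ with $P(\delta_1=1)\ge2\rho$ and $P(X_1=\tau,\delta_1=0)\ge2\rho$.*

**Condition 2** *There is a constant $H>0$ with $-l_j''(0)\ge H$ for all $j\in\mathcal M$.*

Condition 1 is a uniform version of the requirements of Zhao and Li that failures occur and that subjects remain at risk until $\tau$. Condition 2 is a population counterpart of their Condition 5.

### A.1 Assumptions

**Assumption 1** *For each $j\in\mathcal M^c$, $Z_{1j}$ is independent of $(X_1,\delta_1)$.*

**Assumption 2** $\lim_{L\to\infty}\sup_n\max_{j\in\mathcal M^c}E\{Z_{1j}^21(|Z_{1j}|>L)\}=0$.

**Assumption 3** *There is a constant $K$ with $|Z_{1j}|\le K$ for all $j\in\mathcal M$.*

Assumption 1 holds when each unimportant covariate is jointly independent of the important covariates and the censoring time. It allows any dependence among the unimportant covariates. If their marginal laws come from a fixed finite collection, Assumption 2 asks only for finite variances.

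We place the signal condition on $\Delta_j$, or on $\beta_{0j}$, which is the form used in the sure screening proof of Zhao and Li. Their lower bound on $|\operatorname{cov}(Z_{1j},\delta_1)|$ would not suffice under covariate-dependent censoring. For example, if $\mathcal M=\{1,2\}$, $Z_{i1}=Z_{i2}$ and $\alpha_{01}=-\alpha_{02}$, then $\beta_{01}=0$, although censoring can make this covariance nonzero.

### A.2 Proof of Theorem 1

We first represent $e^{\ell_j(b)}$ as the likelihood ratio of a progressively censored life test. Pierce and Bellio (2015) use the same censoring scheme as a reference model. In this experiment we show that $\ell_j(b)-b\ell_j'(b)$ is nearly constant, and we use the subjects who outlive the last failure to obtain a local limit theorem. The tilting argument of Bahadur and Ranga Rao (1960) then gives the tail of $\ell_j(b_0)$ at a well-chosen $b_0$. Finally, a level-crossing argument in the manner of Rice's formula (see Davies, 1977) shows that maximizing over $b$ adds a negligible amount.

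#### Reduction and notation

Fix $j\in\mathcal M^c$, drop this subscript, and condition on the outcomes. The failure times are almost surely distinct. Outside an event of probability $2e^{-2\rho^2n}=o\{1-\Phi(x_n)\}$, there are $d\ge\rho n$ failures, and their risk sets $\mathcal R_1\supset\dots\supset\mathcal R_d$ have sizes

$$n\ge m_1>\dots>m_d\ge\rho n+1 .$$

Under the conditional law $P_0$, the covariate values are independent with a common law $F$.

It suffices to prove $P_0(R\ge x)\sim1-\Phi(x)$ along every sequence of such laws, such risk set sizes, and thresholds $0\le x=o(\sqrt n)$. The other sign follows on replacing $Z$ by $-Z$. Passing to subsequences, we may assume that $x$ is bounded or tends to infinity. All statements below are for sufficiently large $n$.

For $b\ge0$ write $y=bZ$ and $w=e^y$. The subscript $(k)$ refers to the subject with the $k$th failure. Let $\bar w_k$ be the average of $w$ over $\mathcal R_k$. Let $\pi_k$ be the distribution on $\mathcal R_k$ with probabilities proportional to $w$, and let $\pi_kg$ be the mean of $g$ under it. Then

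$$\ell(b)=\sum_k(y_{(k)}-\log\bar w_k),\qquad\ell'(b)=\sum_k(Z_{(k)}-\pi_kZ),$$

$$A(b):=\ell(b)-b\ell'(b)=\sum_k(\pi_ky-\log\bar w_k).$$

The $k$th term of $A$ is the Kullback–Leibler divergence of $\pi_k$ from the uniform distribution, so it lies in $[0,\log n]$. Also $A$ is nondecreasing, since $A'=-b\ell''$.

#### The life test

Draw an initial sample $\mathcal Z=(Z_1,\dots,Z_n)$ from $F$, and give the subjects conditionally independent exponential lifetimes $U_i$ with rates $w_i$. At time zero and after each failure, withdraw subjects uniformly at random so that $m_k$ remain at risk for the $k$th failure. Stop at the $d$th failure. Write $Q_b$ and $E_b$ for probability and expectation, and $\|\cdot\|_p$ for the norm of $L^p(Q_b)$.

For $b=0$, the history of failures and withdrawals is independent of $\mathcal Z$. The covariates listed by their roles in this history therefore have law $P_0$. Given $\mathcal Z$, the probability of any history under $Q_b$ is its probability under $Q_0$ multiplied by $\prod_kw_{(k)}/\bar w_k$. Hence, for the covariates listed by role,

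$$dQ_b=e^{\ell(b)}\,dP_0.\tag{2}$$

Let $0=u_0<u_1<\dots<u_d$ be the failure times and $\mathcal U=(u_1,\dots,u_d)$. Call the $N=m_d-1$ subjects left at the end *survivors*. For a single subject, let $F_u$ be the law of $Z$ given $U>u$, and write $F_ug=\int g\,dF_u$. The marginal hazard of $U$ is $\lambda(u)=F_uw$, which is finite and nonincreasing for $u>0$. Its integral is $V(u)=-\log Q_b(U>u)$.

The following facts follow by induction on $k$ from the lack of memory of the exponential law. The statements on spacings are classical (Balakrishnan and Aggarwala, 2000).

* **(F1)** Given $\mathcal Z$ and the past, the $k$th failing subject has law $\pi_k$. The variables $e_k=m_k\bar w_k(u_k-u_{k-1})$ are independent standard exponentials.
* **(F2)** The variables $e_k'=m_k\{V(u_k)-V(u_{k-1})\}$ are independent standard exponentials. Given $u_1,\dots,u_{k-1}$, the covariates in $\mathcal R_k$ are independent with law $F_{u_{k-1}}$.
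* **(F3)** Given $\mathcal U$, the covariates listed by role are independent. The variable $Z_{(k)}$ has the law of $Z$ given $U=u_k$, and each survivor's covariate has law $F_{u_d}$.

No independence between the sequences $(e_k)$ and $(e_k')$ is claimed or needed.

#### Preliminary estimates

Let $r=r_n\to\infty$ be any sequence with $\bar b=r/\sqrt n\to0$. Until the end of Lemma 4, $b$ ranges over $[0,\bar b]$ and all estimates are uniform in $b$.

By Assumption 2 we can choose $\eta\to0$ with $\eta\ge\max(\bar b,1/r)$ and $\int z^2\min(1,\bar b^2z^2)\,dF\le\eta^2$. Then

$$F(y>1)\le\int\min(y^2,y^4)\,dF\le\eta^2b^2.\tag{3}$$

Put $\xi=\{n^{-1}\sum_iZ_i^21(|Z_i|>1/\bar b)\}^{1/2}$. This function of $\mathcal Z$ does not involve $b$, and

$$E\xi^2\le\eta^2,\qquad\sum_iy_i^21(|y_i|>1)\le r^2\xi^2.\tag{4}$$

Assumption 2 and the standardization also bound $EZ_+=EZ_-$ away from zero. By the Cauchy–Schwarz inequality,

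$$F(Z\ge c)\ge c,\qquad F(Z\le-c)\ge c.\tag{5}$$

Set $u_-=\rho/8$ and $u_+=3/\rho$. The density $dF_u/dF$ is proportional to $e^{-uw}$, and $|e^{-uw}-e^{-u}|\le|y|$. For $0<u\le u_+$, it follows that $V(u)=u+O(b)$, that $dF_u/dF\le Ce^{-uw}$, and that $F_u$ is within $O(b)$ of $F$ in total variation. In this range, for $2\le p\le8$,

$$-Cb^2\le\lambda(u)-1\le C\left(b+\frac{\eta^2b^2}{u}\right),\qquad F_u|w-1|^p\le C\left(b^2+\frac{\eta^2b^2}{u^p}\right).\tag{6}$$

The lower bound comes from integrating $(w-1)e^{-uw}\ge e^{-u}y-Cy^2$. For the upper bounds, use $|w-1|\le2\min(|y|,1)$ when $y\le1$, and use (3) with $w^pe^{-uw}\le Cu^{-p}$ when $y>1$.

For $u_-\le u\le u_+$, the same splitting, together with (5) and the Cauchy–Schwarz inequality, gives

$$\begin{gathered}F_ue^{u_-w}\le C,\qquad cb^2\le\operatorname{var}_{F_u}(w)\le Cb^2,\qquad F_u|w-1|^3\le C\eta b^2,\\ F_u(wy-w+1)^p\le C\eta^2b^2\quad(p=2,4).\end{gathered}\tag{7}$$

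Let $k_1=\lceil d/2\rceil$, and split the survivors at random into two halves. Let $\Gamma_0$ be the event that $u_-\le u_{k_1}\le u_d\le u_+$ and that the non-survivors in $\mathcal R_{k_1+1}$ have total weight $\sum w_i\le2n$. Let $\Gamma$ be the event that, in addition, each half of the survivors has average weight in $[1/2,2]$. By (F2), (F3), (6), (7) and Bernstein's inequality, $Q_b(\Gamma^c)\le e^{-cn}$. On $\Gamma$,

$$\bar w_k\ge\rho/2\ \text{ for all }k,\qquad\bar w_k\le4/\rho\ \text{ for }k>k_1.\tag{8}$$

#### Negligible families

We will integrate tail bounds over $b$, which requires slightly more than a uniform variance bound. For a family $Y=(Y_b)_{0\le b\le\bar b}$ define

$$\sigma_Y(v)=\sup_bE_b(|Y_b|-v)_+,\qquad\mathcal N(Y)=\int_0^\infty\sigma_Y(v)\,dv .$$

Call $Y$ *negligible* if $\mathcal N(Y)=o(r^2)$. We use three rules.

* **(N1)** We have $\sup_bE_bY_b^2\le2\mathcal N(Y)$ and $\mathcal N(Y+Y')\le2\mathcal N(Y)+2\mathcal N(Y')$. Moreover, $\mathcal N$ is monotone in $|Y|$ and is not increased by conditional expectation.
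* **(N2)** If $E_b(Y_b^4\mid\mathcal Z)\le\zeta^4$ for a function $\zeta\ge0$ of $\mathcal Z$ that does not involve $b$, then $\mathcal N(Y)\le2E\zeta^2$. Likewise, $\mathcal N(Y)\le2\sup_b\|Y_b\|_4^2$.
* **(N3)** If $Y_b$ is the terminal value of a martingale that starts at zero and has quadratic variation $[Y_b]$, then $\mathcal N(Y)\le C\mathcal N([Y]^{1/2})$.

Rule (N1) follows from the definition and Jensen's inequality. For (N2), integrate the bound $\sigma_Y(v)\le E\min(\zeta,\zeta^4/v^3)$.

For (N3) we use the Burkholder–Davis–Gundy inequality (Dellacherie and Meyer, 1982, Chapter VII). It states that $E\Theta(|Y|)\le CE\Theta([Y]^{1/2})$ for every convex increasing $\Theta$ with $\Theta(0)=0$ and $\Theta(2z)\le16\Theta(z)$. Apply it to $Y_b/v$ with $\Theta(z)=\int_0^1(z-s)_+s^2ds\ge(z-1)_+/3$. This gives $\sigma_Y(v)\le C\int_0^1\sigma_{[Y]^{1/2}}(sv)s^2ds$, and integration in $v$ proves the rule.

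#### Four lemmas

**Lemma 1** *We have $E_b\ell'(b)=0$ and $E_b\ell'(b)^2\le n$. Uniformly in $b\le\bar b$, under $Q_b$, $E_b\ell'(b)^2/d\to1$, $-\ell''(b)/d\to1$ in probability, and $\ell'(b)/\sqrt d$ converges in law to $N(0,1)$.*

*Proof.* By (F1), $M(g)=\sum_k\{g(Z_{(k)})-\pi_kg\}$ is a martingale with predictable variation $\sum_k\operatorname{var}_{\pi_k}(g)$, and

$$E_b\{M(g)^2\mid\mathcal Z\}\le\sum_ig(Z_i)^2.\tag{9}$$

Let $g$ be bounded and fix $\epsilon>0$. With probability tending to one, $u_{k-1}\in[\epsilon/2,u_+]$ for all $\epsilon n\le k\le d$. For such a value of $u_{k-1}$, (F2) and (6) show that the risk set average of $|w-1|$ is $o_P(1)$, and that the average of $g$ is $\int g\,dF+o_P(1)$. Thus $E_b|\pi_kg-\int g\,dF|\to0$ uniformly in these $k$. The same holds for $g^2$.

Since $\epsilon$ is arbitrary, the predictable variation is $d\operatorname{var}_F(g)+o(n)$ in $L^1$. The martingale central limit theorem for bounded increments therefore applies. Now take $g(z)=z1(|z|\le L)$ and let $L\to\infty$. By (9) and Assumption 2, the remaining martingale has variance, and hence expected predictable variation, at most an arbitrarily small multiple of $n$. ∎

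This settles the case of bounded $x$. Under $P_0$ we have $\max_i|Z_i|=o_P(\sqrt n)$, and $\ell''(\beta)/\ell''(0)$ lies between $\exp(\pm2|\beta|\max_i|Z_i|)$. By concavity and Lemma 1 at $b=0$, $R=\ell'(0)/\sqrt d+o_P(1)$, which is asymptotically standard normal.

**Lemma 2** *Let $h\ge0$ be nonincreasing with $E_bh(U)^2<\infty$. Then $\sum_kh(u_k)-E_b\sum_kh(u_k)$ is the terminal value of a martingale that starts at zero and has quadratic variation at most $\sum_kh(u_k)^2$.*

*Proof.* Put $\tilde h=h\circ V^{-1}$, $v_k=V(u_k)$, and

$$G_k(v)=\sum_{l=k+1}^dE\,\tilde h\Big(v+\sum_{i=k+1}^le_i'/m_i\Big).$$

Each $G_k$ is continuous and nonincreasing. By (F2), the conditional expectation of $\sum_lh(u_l)$, given the points $v_l$ up to time $v$, equals $\sum_{l\le k}\tilde h(v_l)+G_k(v)$ when exactly $k$ points have occurred. This martingale has paths of finite variation, so its quadratic variation is the sum of its squared jumps. The jump at $v_k$ is $\tilde h(v_k)+G_k(v_k)-G_{k-1}(v_k)$.

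Comparing the terms with the same index $l$ gives $G_{k-1}\le\tilde h+G_k$. Comparing term $l-1$ of $G_{k-1}$ with term $l$ of $G_k$, and using $m_{i-1}>m_i$, gives $G_{k-1}\ge G_k$. The jump therefore lies in $[0,h(u_k)]$. ∎

Write $a(b)=E_bA(b)=E_b\ell(b)$.

**Lemma 3** *The family $A(b)-a(b)$ is negligible.*

*Proof.* Recall that $0\le A\le n\log n$ and $Q_b(\Gamma^c)\le e^{-cn}$. By (N1) and (N2), it suffices to show that on $\Gamma$, $A$ differs by a negligible amount from a deterministic quantity of size $O(n)$.

Let $k_0=\lceil\eta r^2\rceil$, so that $k_0\to\infty$ and $k_0=o(r^2)$. Put $g_k(y)=y$ for $k\le k_0$ and $g_k(y)=(y-1)_+$ for $k>k_0$. Define

$$\mu(u)=E_b(y\mid U=u),\qquad\psi(u)=E_b(y\wedge1\mid U=u)-\log\lambda(u).$$

Then $A=I_1+\dots+I_5$, where

$$\begin{aligned}
I_1&=\sum_k\big[\pi_kg_k-E_b\{g_k(y)\mid U=u_k\}\big], & I_2&=\sum_{k\le k_0}\{\log\lambda(u_k)-\log\bar w_k\},\\
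I_3&=\psi(u_{k_0})-\psi(u_d), & I_4&=\sum_{k>k_0}\zeta_k,\\
I_5&=\sum_k\{\mu(u_k)-\log\lambda(u_k)\}, & \zeta_k&=\pi_k(y\wedge1)-\log\bar w_k-\psi(u_{k-1}).
\end{aligned}$$

*The term $I_1$.* By (4), $G^2:=\sum_kg_k(y_{(k)})^2\le k_0+r^2\xi^2$. The martingale $\sum_k\{g_k(y_{(k)})-\pi_kg_k\}$ has quadratic variation at most $2G^2+2\sum_k\pi_kg_k^2$.

By (F1), the conditional mean of $\sum_{l\ge k}\pi_lg_l^2$, given $\mathcal Z$ and the past before the $k$th failure, is at most $k_0+r^2\xi^2$. Expanding the square gives

$$E_b\Big\{\Big(\sum_k\pi_kg_k^2\Big)^2\Bigm|\mathcal Z\Big\}\le2(k_0+r^2\xi^2)^2 .$$

So this martingale is negligible by (N2) and (N3).

By (F3), $\sum_k[g_k(y_{(k)})-E_b\{g_k(y_{(k)})\mid\mathcal U\}]$ is also a martingale. Its root quadratic variation is at most $G+E_b(G\mid\mathcal U)$, so it too is negligible. The difference of these two martingales is $I_1$.

*The terms $I_2$ and $I_3$.* Let $\bar\lambda_k$ be the average of $\lambda$ over $(u_{k-1},u_k)$, so that $\bar\lambda_k\ge\lambda(u_k)\ge\bar\lambda_{k+1}$. Dividing $e_k$ by $e_k'$ gives the identity

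$$\log\bar w_k=\log\bar\lambda_k+\varepsilon_k,\qquad\varepsilon_k=\log e_k-\log e_k'.\tag{10}$$

Put $D=\log\bar\lambda_1-\log\lambda(u_d)\ge0$. Since $\log\bar w_1\le\max_iy_i\le1+r\xi$, (6) and (10) give $D\le C+r\xi+|\varepsilon_1|$ on $\Gamma$. This bound is negligible.

Telescoping gives $|I_2|\le D+|\sum_{k\le k_0}\varepsilon_k|$. The last sum is the difference of two sums of independent variables with the same mean, so its $L^4$ norm is $O(\sqrt{k_0})=o(r)$.

Because $wy\ge-1/e$, (6) and (8) show that on $\Gamma$ both $E_b(y\wedge1\mid U=u_k)$ and $\pi_k(y\wedge1)$ are bounded. In particular, $|I_3|\le C+D$.

*The term $I_4$.* Call $k>k_0$ *early* if $u_{k-1}<k/(20n)$. By (3), the expected number of the $n$ lifetimes below $k/(20n)$ is at most $\eta^2r^2+ek/20\le k/4$. A binomial tail bound shows that $k$ is early with probability at most $e^{-ck}$.

On $\Gamma$, (10) gives $|\zeta_k|\le C+|\varepsilon_k|+\log\{\lambda(u_{k-1})/\lambda(u_k)\}$. The early indices therefore contribute at most

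$$D+\sum_{k>k_0}(C+|\varepsilon_k|)1(k\text{ is early}),$$

and the last sum is bounded in $L^4$.

For the other indices, condition on $u=u_{k-1}\in[k/(20n),u_+]$ and write $\lambda=\lambda(u)$. The function $\chi=w(y\wedge1)-w+1$ satisfies $0\le\chi\le\min(1,y^2)$. Let $\bar\chi_k$ be its average over $\mathcal R_k$. Then

$$\zeta_k=J(\bar w_k,\bar\chi_k)-J(\lambda,F_u\chi),\qquad J(s,z)=\frac{z-1}{s}+1-\log s .$$

Since $\partial_zJ=1/s$ and $\partial_sJ=(1-s-z)/s^2$, on $\Gamma$ we have

$$|\zeta_k|\le C|\bar\chi_k-F_u\chi|+C\big(b^2+|\lambda-1|+|\bar w_k-\lambda|\big)|\bar w_k-\lambda| .$$

Rosenthal's inequality bounds the $L^p$ norm, $p\ge2$, of an average of $m$ independent centered copies of $Y$ by $C(m^{-1/2}\|Y\|_2+m^{1/p-1}\|Y\|_p)$. Using it with (F2), (3), (6) and $\eta r\ge1$, we obtain, conditionally on $u$,

$$\|\bar\chi_k-F_u\chi\|_4\le\frac{C\eta r}{n},\qquad\|\bar w_k-\lambda\|_8\le C\Big(\frac rn+\frac{\eta r}k\Big),\qquad|\lambda-1|\le C\Big(\bar b+\frac{\eta^2r^2}k\Big).$$

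The contribution of these indices on $\Gamma$ thus has $L^4$ norm at most

$$C\sum_{k_0<k\le n}\left\{\frac{\eta r}n+\Big(\bar b+\frac{\eta^2r^2}k\Big)\Big(\frac rn+\frac{\eta r}k\Big)\right\}\le Cr\{\eta+\bar b\log(1/\bar b)\}=o(r).$$

Here we used $k_0\ge\eta r^2$ and $n/k_0\le\bar b^{-3}$.

*The term $I_5$.* Both $\mu$ and $\log\lambda$ are nonincreasing, because increasing $u$ tilts the relevant law toward smaller $w$. Also $\mu-\log\lambda=F_u\{(w/\lambda)\log(w/\lambda)\}\ge0$. Let $h$ be either $\{\mu-\mu(u_+)\}_+$ or $\{\log\lambda-\log\lambda(u_+)\}_+$. By (6),

$$0\le h(u)\le\{|\mu(u)|+Cb^2\}1(u\le u_+).$$

For $u\le u_+$,

$$E_b\{Z1(|Z|\le1/\bar b)\mid U=u\}=\frac{\int_{|z|\le1/\bar b}zwe^{-uw}\,dF}{\lambda(u)Q_b(U>u)}=O(\bar b).$$

Indeed, the denominator is bounded below, $we^{-uw}=e^{-u}+O(|y|)$ for $|y|\le1$, and $|\int_{|z|\le1/\bar b}z\,dF|\le\bar b$. By (F3) and Jensen's inequality,

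$$\Big\{\sum_kh(u_k)^2\Big\}^{1/2}\le C\bar br+rE_b(\xi\mid\mathcal U).$$

The right side is negligible. By Lemma 2 and (N3), so is $\sum_kh(u_k)$ minus its mean. On $\Gamma$, $I_5$ is the difference of the two sums $\sum_kh(u_k)$ plus a deterministic $O(n)$ term. ∎

**Lemma 4** *(i) For $b=\bar b$, the $Q_b$-distribution function of $\{\ell(b)-a(b)\}/(b\sqrt d)$ is uniformly within $o(1/r)$ of a distribution function whose density converges uniformly to the standard normal density.*

*(ii) There is a nonincreasing function $\sigma\ge0$ with $\int_0^\infty\sigma=o(r^2)$ such that, for $0<b\le\bar b$, $v\ge0$ and all real $t$,*

$$E_b\big[(|A(b)-a(b)|+1-v)_+\,1\{|\ell(b)-t|\le1\}\big]\le\frac{\sigma(v)}{b\sqrt n}+e^{-cn}.$$

*Proof.* Let $\mathcal H$ be generated by $\mathcal U$ and the covariates of the non-survivors, listed by role. Then $\Gamma_0\in\mathcal H$. Given $\mathcal H$, we have $\ell(b)=\Psi(S)$, where $S$ is the total weight of the survivors and

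$$\Psi'=-\sum_k(m_k\bar w_k)^{-1},\qquad\Psi''=\sum_k(m_k\bar w_k)^{-2}.$$

On $\Gamma_0$, the bounds (8) hold for every $S\in[N/2,2N]$. On this interval, therefore,

$$c\le-\Psi'\le C,\qquad0\le\Psi''\le C/n.\tag{11}$$

(i) Replace $\Psi$ outside this interval by its linear continuation. This changes $\ell(b)$ with probability at most $e^{-cn}$. On $\Gamma_0$, (F3), (7) and the Berry–Esseen theorem show that the conditional distribution function of $S$ is within $C\eta/r$ of that of a normal variable $\tilde S$ with standard deviation of order $r$. The monotone map $\Psi$ preserves this distance.

By (11), $\{\Psi(\tilde S)-a\}/(b\sqrt d)$ has a conditional density that is bounded and Lipschitz, with uniform constants. Averaging over $\mathcal H$ given $\Gamma_0$ preserves both properties. By Lemmas 1 and 3,

$$\frac{\ell-a}{b\sqrt d}=\frac{\ell'}{\sqrt d}+o_P(1)$$

is asymptotically standard normal. The averaged distribution functions therefore converge uniformly to $\Phi$. Since their densities are uniformly Lipschitz, these converge uniformly as well.

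(ii) Given $\mathcal H$, draw an independent second set of survivors. Mark with a star the quantities computed from this set. Then $A^*$ has the same law as $A$.

For half $i=1,2$, let $B_i$ be the original sum of $w$ minus the starred sum. Let $B_i'$ be the corresponding difference for $wy-w+1$. Put $B=B_1+B_2$ and $B'=B_1'+B_2'$. The $k$th term of $A-A^*$ equals

$$\frac{B'}{m_k\bar w_k}+\left(\frac{\bar w_k-\bar w_k^*}{\bar w_k}-\log\frac{\bar w_k}{\bar w_k^*}\right)-\frac{B\,\pi_k^*y}{m_k\bar w_k}.$$

On $\Gamma\cap\Gamma^*$, the averages $\bar w_k$ and $\bar w_k^*$ are at least $\rho/2$ and differ by $B/m_k=O(1)$. Hence $|A-A^*|\le Y_1+Y_2$ there, where

$$Y_i=C\big(|B_i'|+B_i^2/n+\omega|B_i|\big)1_{\Gamma_0},\qquad\omega=\frac{1_{\Gamma^*}}n\sum_k\frac{|\pi_k^*y|}{\bar w_k^*}.$$

Since $|\pi_k^*y|\le\log n+|\log\bar w_k^*|$, we have $\omega\le C\log n$. We also have $\omega\le Cbn^{-1}\sum_k\pi_k^*|Z|$. The sum here has the law of $\sum_k\pi_k|Z|$, which is at most $\sum_i|Z_i|-M(|\cdot|)$. By (9) and Chebyshev's inequality, it exceeds $2n$ with probability $O(1/n)$. Thus $\|\omega\|_8\to0$.

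By (7) and Rosenthal's inequality, $\|B_i1_{\Gamma_0}\|_8\le Cr$ and $\|B_i'1_{\Gamma_0}\|_4\le C\eta r$. So $Y_1$ and $Y_2$ are negligible. By Lemma 3, so is $Y_0=|A^*-a|+1$. On $\Gamma\cap\Gamma^*$,

$$(|A-a|+1-v)_+\le\sum_{i=0}^2(Y_i-v/3)_+ .$$

Each $Y_i$ is determined by $\mathcal H$, the starred survivors, and one half of the original survivors. Condition on these. By (11), the event $\Gamma\cap\{|\ell-t|\le1\}$ confines the total weight of the other half to a fixed interval of length $C$. By (7) and the Berry–Esseen theorem, this has conditional probability at most $C/(b\sqrt n)$.

We may therefore take $\sigma(v)=C\sum_i\sigma_{Y_i}(v/3)$. The complement of $\Gamma\cap\Gamma^*$ contributes at most $e^{-cn}$, since $|A-a|\le n\log n$. ∎

#### Completion of the proof

Let $x\to\infty$ with $x=o(\sqrt n)$. Put $t=x^2/2$ and $\Lambda=\sup_{b\ge0}\ell(b)$, so that $\{R\ge x\}=\{\Lambda\ge t\}$. Set

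$$b_-=x^{1/4}/\sqrt n,\qquad b_+=C_1x/\sqrt n,$$

where $C_1>\rho^{-1/2}$ is a large constant. The lemmas hold along every admissible sequence $r$, so their error terms are uniform over $x^{1/4}\le r\le C_1x$.

*Step 1: the choice of $b_0$.* Given $\mathcal Z$, the expectation of $\ell(b)$ is a finite sum over histories. Differentiating it gives

$$a'(b)=E_b\{\ell(b)\ell'(b)\}=bE_b\ell'(b)^2+E_b[\{A(b)-a(b)\}\ell'(b)].$$

The interchange with the expectation over $\mathcal Z$ is justified by (9) and $0\le A\le n\log n$.

Lemmas 1 and 3 with $r=b\sqrt n$ give $a'(b)=bd\{1+o(1)\}$ uniformly on $[b_-,b_+]$. With $r=x^{1/4}$ they give $a(b)\le C\sqrt x$ on $[0,b_-]$. Hence there is $b_0\sim x/\sqrt d$ with $a(b_0)=t$. On $[0,b_+]$, the difference $a(b)-t$ has the sign of $b-b_0$. Moreover,

$$a(b)\le t/2\ \text{ on }[0,b_0/2],\qquad|a(b)-t|\ge cx\sqrt n\,|b-b_0|\ \text{ on }[b_0/2,b_+].\tag{12}$$

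*Step 2: the tail at $b_0$.* The function $z\mapsto e^{-z}1(z\ge0)$ has integral 1 and total variation 2. By (2) and Lemma 4(i), uniformly in $|\theta|\le1$,

$$\begin{aligned}P_0\{\ell(b_0)\ge t+\theta\}&=e^{-t-\theta}E_{b_0}\big[e^{-\{\ell(b_0)-t-\theta\}}1\{\ell(b_0)\ge t+\theta\}\big]\\&\sim\frac{e^{-t-\theta}}{x\sqrt{2\pi}}\sim e^{-\theta}\{1-\Phi(x)\}.\end{aligned}\tag{13}$$

*Step 3: the effect of maximizing.* Let $L$ be the length of $(\ell(b_0),\Lambda]\cap[t-1,t+1]$. Let $\ell^\dagger(b)$ be the negative part of $\ell'(b)$ for $b<b_0$, and its positive part for $b>b_0$. By concavity,

$$L=\int_0^\infty\ell^\dagger(b)\,1\{|\ell(b)-t|\le1\}\,db .$$

If the integrand is positive at some $b>b_+$, then $A(b_+)\le A(b)\le t+1$. We show that this is exponentially unlikely. By (5), with $P_0$-probability at least $1-e^{-cn}$, at least $cn$ survivors have $Z\ge c$ and at least $cn$ have $Z\le-c$. In that case every $\pi_k$, computed at $b_+$, is at total variation distance at least $cb_+$ from the uniform distribution. To see this, use the first group if $\bar w_k\le1$ and the second otherwise. Pinsker's inequality then gives $A(b_+)\ge cC_1^2x^2$, which exceeds $t+1$ for large $C_1$.

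Since $L\le2$, (2) now yields

$$E_0L\le2e^{-cn}+e^{1-t}\int_0^{b_+}\iota(b)\,db,\qquad\iota(b)=E_b\big[\ell^\dagger(b)1\{|\ell(b)-t|\le1\}\big].$$

Because $b\ell'=\ell-A$, on the event $|\ell(b)-t|\le1$ we have

$$b\,\ell^\dagger(b)\le\big(|A(b)-a(b)|+1-|a(b)-t|\big)_+.\tag{14}$$

We bound the integral of $\iota$ over three ranges. The terms $e^{-cn}/b$ arising from Lemma 4(ii) integrate to $o(1/x)$ and are omitted.

* On $[b_0/2,b_+]$, use (12), (14) and Lemma 4(ii) with $r=C_1x$. The integral is at most
$$\frac{C\sqrt n}{x^2}\int\sigma(cx\sqrt n\,|b-b_0|)\,db=\frac{o(x^2)}{x^3}=o(1/x).$$
* On $[b_-,b_0/2]$, use Lemma 4(ii) with $r=b\sqrt n$. Monotonicity of $\sigma$ gives $\sigma(t/2)=o(r^2/t)$, so $\iota(b)=o(\sqrt n/t)$ uniformly. The integral is $o(x/t)=o(1/x)$.
* On $[0,b_-]$, (12) and (14) show that the variable defining $\iota(b)$ vanishes unless $|A-a|\ge t/3$. Apply the Cauchy–Schwarz and Chebyshev inequalities and Lemmas 1 and 3 with $r=x^{1/4}$. They give $\iota(b)\le C\sqrt n\,x^{1/4}/t$, so the integral is $O(x^{-3/2})$.

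Thus $E_0L=o(e^{-t}/x)$. By Fubini's theorem,

$$\int_{-1}^1\big[P_0(\Lambda\ge t+\theta)-P_0\{\ell(b_0)\ge t+\theta\}\big]\,d\theta=o\{1-\Phi(x)\},$$

and the integrand is nonnegative. Combining this with (13), for each fixed $\epsilon\in(0,1)$ we get

$$\{1-o(1)\}\{1-\Phi(x)\}\le P_0(\Lambda\ge t)\le\frac1\epsilon\int_{-\epsilon}^0P_0(\Lambda\ge t+\theta)\,d\theta\le\{e^\epsilon+o(1)\}\{1-\Phi(x)\}.$$

Letting $\epsilon\downarrow0$ proves Theorem 1. ∎

### A.3 Proof of Theorem 2

We expand $R_j$ in terms of $W_j$ outside an event of very small probability, and then apply Theorem 1.

Drop the subscript $j$, and put $\bar x=\max(x,n^{1/8})$ and $\epsilon=\bar x/\sqrt n$. When all risk sets have size at least $\rho n$, the score $\ell'(0)$ is a linear combination of the $Z_i$ with bounded coefficients that depend only on the outcomes. By Hoeffding's inequality and a union bound, the following statements hold outside an event of probability $O(e^{-\bar x^2})$:

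* the number of failures is $\nu+O(n\epsilon)$;
* $\ell'(0)=O(n\epsilon)$;
* in every risk set, the first three empirical moments of $Z$ are within $O(\epsilon)$ of $0$, $1$ and $\varsigma$.

The information $I=-\ell''$ and its derivative are sums of weighted second and third central moments over the risk sets. Weighting changes these moments by $O(|\beta|)$. For $\beta=O(\epsilon)$, therefore,

$$I(\beta)=\nu\{1+O(\epsilon)\},\qquad I'(\beta)=\nu\{\varsigma+O(\epsilon)\}.$$

In particular, $\hat\beta$ exists, is unique, and is $O(\epsilon)$. Integration by parts gives

$$R^2=2\int_0^{\hat\beta}\beta I(\beta)\,d\beta=\nu\hat\beta^2\{1+O(\epsilon)\},\qquad W^2-R^2=\int_0^{\hat\beta}\beta^2I'(\beta)\,d\beta=\frac{\nu\hat\beta^3}3\{\varsigma+O(\epsilon)\}.$$

Since $W$ and $R$ have the same sign, $W=R\{1+\varsigma R/(6\sqrt\nu)+O(\epsilon^2)\}$. Hence

$$R=W-\frac{\varsigma W^2}{6\sqrt\nu}+O(\bar x\epsilon^2),\qquad|W|\le C\bar x .$$

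The map $z\mapsto z-\varsigma z^2/(6\sqrt\nu)$ is increasing for $|z|\le C\bar x$. Apart from the exceptional event, $\{W\ge x\}$ therefore lies between the two events $\{R\ge x-h\}$ with $h=\varsigma x^2/(6\sqrt\nu)\pm C\bar x\epsilon^2$.

Theorem 1 applies to both events. A negative threshold can only be $o(1)$, and is covered by asymptotic normality. By Mills' ratio,

$$\log\frac{1-\Phi(x-h)}{1-\Phi(x)}=xh+O\Big(h^2+\frac{|h|}{1+x}\Big)=\frac{\varsigma x^3}{6\sqrt\nu}+O(x^4/n)+o(1).$$

The exceptional probability is $o\{1-\Phi(x-h)\}$. The lower tail has the same form with $-\varsigma$ in place of $\varsigma$, and adding the two tails proves the theorem. ∎

### A.4 Proof of Theorem 3

We bound $R_j^2/2$ from below by $\ell_j$ at a fixed point. We then show that the fluctuations there are proportional to the size of that point.

Fix $j\in\mathcal M$, and let $\beta$ maximize $l_j$ on $[-1,1]$. The function $-l_j''$ is an integral of exponentially weighted variances of $Z_{1j}$. Condition 2 and Assumption 3 therefore give $-l_j''\ge He^{-2K}$ on $[-1,1]$. Since $\beta l_j'(\beta)\ge0$,

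$$2K\ge\Delta_j=\beta l_j'(\beta)-\int_0^\beta zl_j''(z)\,dz\ge\tfrac12He^{-2K}\beta^2.\tag{15}$$

Here $|\beta|=\min(|\beta_{0j}|,1)$, which proves the bound stated in Section 3.1. We may assume that $\theta:=\sqrt{2n\Delta_j}>\gamma_n$, so that $\beta\ne0$.

Write $w_i=e^{\beta Z_{ij}}$ and $m(x)=\#\{i:X_i\ge x\}$. Condition on the data of subject $i$ and on $m(X_i)$. The other members of its risk set have mean weight $s_j(\beta,X_i)$. By Jensen's inequality, the conditional mean of $\log S_j(\beta,X_i)$ is at most $\log s_j(\beta,X_i)+C|\beta|/m(X_i)$.

Given subject $i$, the count $m(X_i)-1$ is binomial with $n-1$ trials and success probability at least $2\rho$. Thus $E\{1/m(X_i)\}\le1/(2\rho n)$. Summing over $i$ gives $E\ell_j(\beta)\ge n\Delta_j-C|\beta|$.

Define $\tilde\ell$ as $\ell_j(\beta)$ with $S_j(\beta,x)$ replaced by

$$1+\frac{\sum_i1(X_i\ge x)(w_i-1)}{\max\{m(x),\rho n\}}\in[e^{-K},e^K].$$

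Then $\tilde\ell=\ell_j(\beta)$ except with probability at most $e^{-2\rho^2n}$. Both variables are $O(n|\beta|)$, so $E\tilde\ell\ge n\Delta_j-C|\beta|$.

Changing one subject changes its own term of $\tilde\ell$ by at most $C|\beta|$, and each other term by at most $C|\beta|/n$. McDiarmid's bounded differences inequality gives

$$P(\tilde\ell\le n\Delta_j-C|\beta|-z)\le\exp\{-cz^2/(n\beta^2)\},\qquad z\ge0 .$$

If $|R_j|<\gamma_n$, then $\ell_j(\beta)<\gamma_n^2/2\le n\Delta_j-\theta(\theta-\gamma_n)/2$. By (15), $\sqrt n|\beta|\le C\theta$. Consequently

$$P(|R_j|<\gamma_n)\le C\exp\{-c(\theta-\gamma_n)^2\}+e^{-2\rho^2n}.$$

The last term can be absorbed into the first, because $\theta^2\le4Kn$. A union bound over $\mathcal M$ proves the first assertion. The second follows from $\gamma_n^2\le2\log(1/q_n)$, which holds because $2\{1-\Phi(z)\}\le e^{-z^2/2}$ for $z\ge0$. ∎

### A.5 Proof of Theorem 4

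Since $\gamma_n^2\le2\log(1/q_n)=o(n)$, Theorem 1 gives $P(|R_j|\ge\gamma_n)=q_n\{1+o(1)\}$ uniformly in $j\in\mathcal M^c$. Averaging over these $j$ proves the result. ∎

### A.6 Proof of Theorem 5

Part (a) follows from the likelihood ratio identity (2), and part (b) from a standard change of measure.

(a) Fix the outcomes. The derivation of (2) applies to any risk set sizes and either sign of $\beta$. It shows that the average of $e^{\ell_j(\beta)}$ over the $2^n$ possible covariate vectors is 1. Hence $\ell_j(\beta)\le n\log2$ for every vector and every $\beta$, so $R_j^2\le2n\log2$. For $q_n=e^{-n}$ we have $\gamma_n^2\sim2n$, which eventually exceeds this bound.

(b) Write $\alpha=\alpha_n$ and $p=p_n$. Since $E^{(0)}|\tilde{\mathcal M}|\le p^{o(1)}$, some $j$ satisfies $P^{(0)}(j\in\tilde{\mathcal M})\le p^{-1+o(1)}$.

Under $P^{(j)}$ the marginal hazard of $T_i$ on $[0,1]$ is $s_j(\alpha,\cdot)$. The log likelihood ratio of $P^{(j)}$ to $P^{(0)}$ is therefore

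$$\mathcal L=\sum_{i=1}^n\left[\delta_i\{\alpha Z_{ij}-\log s_j(\alpha,X_i)\}-e^{\alpha Z_{ij}}X_i+\int_0^{X_i}s_j(\alpha,u)\,du\right].$$

Under $P^{(j)}$, each of the two cumulative hazards in a summand has mean $E\delta_i$. The marginal Cox model is correctly specified, so $l_j$ is maximized at $\alpha$. Thus $E^{(j)}\mathcal L=n\Delta\le(1-\epsilon)\log p$.

Each summand is $O(\alpha)$, so (15) gives $\operatorname{var}^{(j)}(\mathcal L)\le Cn\alpha^2\le C\log p$. By Chebyshev's inequality,

$$\begin{aligned}P^{(j)}(j\in\tilde{\mathcal M})&\le p^{1-\epsilon/2}P^{(0)}(j\in\tilde{\mathcal M})+P^{(j)}\{\mathcal L>(1-\epsilon/2)\log p\}\\&\le p^{-\epsilon/2+o(1)}+\frac{C}{\epsilon^2\log p}\to0 .\qquad∎\end{aligned}$$
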